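# GaReP: Gain-Tested Re-Planning and the Minimax Regret of Plan Reuse under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller can save planner calls by following a cached plan for several steps. The regret bound of Cheng et al. for their adaptive rule, AdaReP, grows linearly with the episode length even when mismatch vanishes, and it says nothing about the number of calls. We determine the trade-off between regret and calls for nonlinear time-varying systems in the same perturbation framework. One additional test, which compares accumulated deviation with accumulated one-step prediction error, removes the linear term and the assumptions on the online monitors. For small mismatch, the resulting rule makes no more calls than any schedule whose worst-case error amplification meets the same target. We also find the minimax regret, up to constants, for every sensitivity profile and every call budget. A random schedule drawn in advance attains it, and the lower bound holds even for triggers that know the future.

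**Keywords:** Adaptive replanning · Model predictive control · Dynamic regret · Minimax lower bounds

## 1 Introduction

In model predictive control (MPC) with a learned world model, each planner call requires many model queries. Reusing a plan avoids calls, but prediction errors then propagate without feedback. A guarantee for a replanning rule should therefore bound both the control loss and the number of calls.

Cheng et al. [1] address the first quantity. Write $\Phi(X)=\sqrt{\mathrm{cost}(\mathsf{OPT})X}+X$. For replanning every $m$ steps, and for AdaReP, they state

$$\mathrm{Regret}(\mathsf{MPC}_k^m)=O\big(\Phi(m(L^{(m)})^2E)\big),\tag{1}$$

$$\mathrm{Regret}(\text{AdaReP})=O\Big(\Phi\Big(L^2E+\frac{\epsilon_0}{\alpha_L^2}\Big(\epsilon_0+\frac1{\alpha_\delta}\Big)T\Big)\Big).\tag{2}$$

Here $T$ is the episode length, $E$ is the cumulative mismatch, and $\epsilon_0,\alpha_\delta,\alpha_L$ are tuning parameters. The constant $L$ is the largest one-step sensitivity, and $L^{(m)}$ is the largest product of up to $m$ consecutive sensitivities. The proof of (2) assumes that two online monitors dominate the unobserved sensitivity and mismatch.

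We strengthen (2), add a bound on the number of calls, and prove matching lower bounds. Our contributions are:

- **A stronger adaptive guarantee.** Our rule GaReP has regret $O(\Phi((1+\kappa)L^2E))$ for any chosen gain $\kappa$, without monitor assumptions. Its number of calls is controlled by the geometric mean of the sensitivities over the episode (Theorem 1).
- **The minimax regret for every budget.** We characterize it for every sensitivity profile (Theorem 2). For constant $L>1$ and one call per $m$ steps, the optimal coefficient of $E$ is $\Theta(L^{2m}/m)$, compared with $mL^{2m}$ in (1).
- **Results for individual systems.** We prove a corresponding lower bound for each smooth tracking problem (Theorem 3). We also give a problem on which every tuning of AdaReP loses a factor $\Omega(\sqrt k)$ to GaReP in regret or in calls, where $k$ is the planning horizon (Proposition 1).

## 2 Related Work

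**Regret of predictive control.** Lin et al. [2,3] developed the reduction from perturbation bounds to dynamic regret, and Cheng et al. [1] applied it to cached plans. Our Lemma 1 is a weighted form of that reduction. Grüne and Palma [4] give robust performance estimates for multistep nonlinear MPC. Musavi and Ornik [5] and Musavi et al. [6] give regret upper bounds for intermittent updates in finite time-varying MDPs, and the latter use their bound to motivate a budgeted trigger.

**Event-triggered updates.** Deviation triggers for nonlinear MPC appear in [7]. The idea of comparing accumulated error energy with accumulated disturbance energy comes from the $\ell_2$-consistent policy of Balaghiinaloo et al. [8]. For linear systems, that policy matches the gain of periodic control with no more transmissions. Antunes and Hespanha [9] prove a converse in that setting, of which Theorem 2(d) is an analogue. Those results concern known time-invariant linear plants. We treat dynamic regret for nonlinear time-varying systems, and our lower bounds cover randomized and clairvoyant triggers.

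Two proof devices are also borrowed. Greedy partitioning by operator norm is standard for Volterra operators [10]. Passing to squared variables is the hidden convexity of sign-structured quadratic programs [11].

## 3 Problem Setup

States and actions lie in Euclidean spaces. The system is $x_{t+1}=g_t(x_t,u_t)$, with cost $\sum_{t<T}f_t(x_t,u_t)+F_T(x_T)$. Regret is the excess cost over the clairvoyant optimum $\mathsf{OPT}=(x^*,u^*)$. We work directly in the monitored space, as [1] also allows.

**Plans and schedules.** A call at time $p$ returns actions $v_t$ and nominal states $y_t$ up to time $\min(p+k,T)$. They satisfy $y_p=x_p$ and $y_{t+1}=\hat g_t(y_t,v_t)$, where $\hat g$ is the model used in that call. The controller executes $u_t=v_t$ from the latest plan, for at most $M\le k$ steps.

A *schedule* is a set $S\subseteq\{0,\dots,T-1\}$ of call times that contains $0$ and divides the episode into blocks of at most $M$ steps. A *trigger* is any rule that selects a schedule. It is *causal* if, at time $t$, it learns about the true dynamics only through $x_0,\dots,x_t$.

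Let $d_t=\|x_t-y_t\|$ be the deviation from the active plan, so $d_t=0$ on $S$. Let $d_t^-$ be the deviation just before the decision at time $t$.

**Assumptions.** We use the following regularity conditions from [1,3].

- **(A1)** $\|g_t(x,u)-g_t(x',u')\|\le L_t\|x-x'\|+L_t^+\|u-u'\|$, where $L_t^+=\max(1,L_t)$.
- **(A2)** The costs $f_t$ and $F_T$ are nonnegative and $\ell$-smooth.
- **(A3)** For $z$ in the ball $\mathcal B_t=\mathcal B(x_t^*,R)$, the clairvoyant continuation from $z$ at time $t$ is unique. Its state–action pair $Z^{t,z}_\tau$ at time $\tau\ge t$ (the state alone if $\tau=T$) satisfies
$$\|Z_\tau^{t,z}-Z_\tau^{t,z'}\|\le q_3(\tau-t)\|z-z'\|\quad(z,z'\in\mathcal B_t),\qquad \sum_iq_3(i)\le C_3.$$

Note that $C_3\ge q_3(0)\ge1$. We call $(L_t)$ the *profile*, and set
$$L=\max_tL_t^+,\qquad L_{\rm geo}=\Big(\prod_{t<T}L_t^+\Big)^{1/T}.$$

**Mismatch.** Let $\pi_t(z)$ be the first action of the clairvoyant continuation from $z$. Define

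$$s_t=\max\Big\{\|u_t-\pi_t(y_t)\|,\ \max_{z\in\{x_t,y_t\}}\|\hat g_t(z,u_t)-g_t(z,u_t)\|\Big\},\qquad E=\sum_{t<T}s_t^2.\tag{3}$$

The first entry measures the planner's error at its own nominal state, so it excludes the drift $d_t$.

Our proofs use only (3), but it is useful to relate it to [1]. There the dynamics depend on predicted parameters, and the tail of a plan is optimal for the model on the remaining interval $[t,t_2]$. Apply the first-action perturbation bound [3, Eqs. (3), (6)] to this tail, and let the dynamics be Lipschitz in the parameter, as in [3]. Then
$$s_t\le\sum_{\tau=t}^{t_2}q(\tau-t)\delta_\tau,$$
where $q$ is summable, $\delta_\tau$ is the parameter error at stage $\tau$, and $\delta_{t_2}$ is the terminal error. By Cauchy–Schwarz, $s_t$ is bounded by a mismatch statistic of the form used in [1]. Their budget is $\sum_t(s_t+s_t^2)$, and ours omits the linear part. For a frozen model with bounded terminal errors and $M\le k/2$, every schedule has $E=O(\sum_\tau\delta_\tau^2+T\max_{i\ge k/2}q(i)^2)$.

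## 4 Gain-Tested Replanning under Model Mismatch

We state and interpret the results here. All proofs are in the appendix.

### 4.1 Error amplification under a schedule

For a schedule $S$, define the nonnegative $T\times T$ matrix $H_S$ by

$$(H_Sr)_t=\begin{cases}0,&t\in S,\\ L_{t-1}(H_Sr)_{t-1}+r_{t-1},&t\notin S.\end{cases}\tag{4}$$

It maps one-step errors to the largest deviations they can cause. We call $\|H_S\|^2$ the *gain* of $S$. The fewest calls that achieve gain $\kappa$, given the entire profile, is
$$N(\kappa)=\min\{|S|:\|H_S\|^2\le\kappa\}.$$

### 4.2 Gain-tested replanning

GaReP monitors one of two residuals:

$$r_t=\|x_{t+1}-\hat g_t(x_t,u_t)\|\qquad\text{or}\qquad r_t=(d_{t+1}^--L_td_t)_+.\tag{5}$$

The first costs one model query per step and requires no sensitivity estimate. The second costs no queries but uses $L_t$. The triangle inequality gives

$$d^-_{t+1}\le L_td_t+s_t,\tag{6}$$

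so $r_t\le s_t$ for both choices. To count calls we also need

$$d_{t+1}^-\le L_td_t+r_t.\tag{7}$$

This always holds for the second residual. It holds for the first whenever $\hat g_t$ is also $L_t$-Lipschitz in the state.

> **Algorithm 1 (GaReP).** Inputs: a gain $\kappa\in[0,\infty]$ and positive thresholds $\epsilon_t$, possibly chosen online.
>
> Plan at time $0$, set $p=0$, and execute $u_0$. For $t=1,\dots,T-1$:
>
> 1. Observe $x_t$, and compute $d_t^-$ and $r_{t-1}$.
> 2. Replan and set $p=t$ if $t-p=M$, or $d_t^->\epsilon_t$, or
> $$\sum_{\tau=p+1}^{t}(d_\tau^-)^2>\kappa\sum_{\tau=p}^{t-1}r_\tau^2.\tag{8}$$
> 3. Execute the active plan's action for time $t$.

For $\kappa=\infty$ we omit (8). With $M=k$ and the thresholds of [1], that case is AdaReP.

**Theorem 1 (Regret and calls).** *Assume (A1)–(A3), and let $R_0=R/(4LC_3^2)$. Suppose $\epsilon_t\le R_0$ for all $t$, and $s_t\le R_0$ whenever $y_t\in\mathcal B_t$.*

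*(a) GaReP keeps $x_t\in\mathcal B_t$. With constants depending only on $\ell$ and $C_3$,*
$$\mathrm{Regret}=O(\Phi(X)),\qquad X=L^2E+\min\Big\{\kappa L^2E,\ \sum_t(L_t^+\epsilon_t)^2\Big\}.$$
*For $\kappa=\infty$, the minimum means its second entry.*

*(b) Suppose (7) holds, and let $\epsilon_{\min}=\min_t\epsilon_t$. For every finite $\kappa'\in[0,\kappa]$,*
$$|S|\le N(\kappa')+\kappa'E/\epsilon_{\min}^2.$$
*If $\kappa$ is finite and $\kappa M\max_ts_t^2\le\epsilon_{\min}^2$, then $|S|\le N(\kappa)$.*

*(c) For every $m\ge1$, we have $N(m^2L_{\rm geo}^{2m})\le1+T/m+T/M$.*

The first entry of the minimum removes the term linear in $T$ from (2). The threshold is then needed only to stay near the optimum, and can be the constant $R_0$.

The second entry recovers (2) in a sharper form. Suppose $L_t\ge1$, and suppose as in [1] that $\epsilon_t\le\epsilon_0e^{-\alpha_L\widehat L_t}$ for a monitor $\widehat L_t\ge\lambda L_t$. Then that entry is at most $\epsilon_0^2T/(e\lambda\alpha_L)^2$. Thus the $1/\alpha_\delta$ term and the assumption on the mismatch monitor are unnecessary even for AdaReP. Part (b) also bounds the calls of AdaReP itself.

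### 4.3 Minimax regret under a call budget

Fix a profile, constants $\ell\ge2$ and $C_3\ge2L$, and budgets $J\ge0$ and $E>0$. Let $\mathcal P(J,E)$ be the class of problems, each with its model and planner, such that:

- (A1)–(A3) hold with $R=\infty$;
- $\mathrm{cost}(\mathsf{OPT})\le J$;
- some vector $\bar s$ with $\|\bar s\|^2\le E$ satisfies $s_t\le\bar s_t$ under every schedule.

For an integer $B\ge T/M$, define

$$V_B=\sqrt{JE}+E+\max_{\substack{a,r\ge0\\ \|a\|^2=J,\ \|r\|^2=E}}\ \min_{|S|\le B}\Big(\langle a,H_Sr\rangle+\|H_Sr\|^2\Big).\tag{9}$$

**Theorem 2 (Minimax regret).** *The following hold with constants depending only on $L,\ell,C_3$.*

*(a) Some distribution over schedules with at most $B$ calls has expected regret $O(V_B)$ on every problem in $\mathcal P(J,E)$.*

*(b) There is one problem in $\mathcal P(J,E)$ on which every schedule with at most $B$ calls has regret at least $V_B/2$.*

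*(c) For every $\eta\in(0,1]$ there is a $\kappa$ such that GaReP, with $\epsilon_t=\infty$ and a residual satisfying (7), makes at most $(1+\eta)B$ calls and has regret $O(V_B/\eta)$ on $\mathcal P(J,E)$.*

*(d) Suppose a deterministic causal trigger has regret at most $\kappa\sum_ts_t^2$ on every problem in $\bigcup_{E>0}\mathcal P(0,E)$. Then it makes at least $N(\kappa)$ calls on one of them.*

By (a) and (b), the minimax regret with $B$ calls is $\Theta(V_B)$, whether the trigger sees no states, sees past states, or knows the whole problem in advance. Part (d) shows that the count $N(\kappa)$ in Theorem 1 cannot be lowered by even one call by a deterministic causal trigger with regret factor $\kappa$.

## 5 Analytical Evaluation

We now evaluate these results on specific classes of systems. We report no experiments.

### 5.1 Main Results

For constant sensitivity, (9) has three regimes.

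**Corollary 1.** *Let $L_t\equiv\beta$, $3\le m\le M$, $B\ge m$, and $T=(B-1)m+1$. Up to constants depending on $\beta,\ell,C_3$, the minimax regret with $B$ calls is:*

| Sensitivity | Minimax regret |
|---|---|
| $\beta<1$ | $\sqrt{JE}+E$ |
| $\beta=1$ | $m\sqrt{JE}+m^2E$ |
| $\beta>1$ | $\dfrac{\beta^m}{m}\sqrt{JE}+\dfrac{\beta^{2m}}{m}E$ |

*Replanning every $m$ steps with a uniformly random phase attains these rates.*

Lipschitz constants can greatly overstate amplification. For the double integrator $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, we have $\|A\|>1$, yet the true gain over $m$ steps is $O(m^4)$. GaReP adapts to the true gain.

Let $(x^\circ,u^\circ)$ be a trajectory of a frozen model with $x_0^\circ=x_0$. Suppose $\hat g_t$ is continuously differentiable near this trajectory, with state Jacobians $A_t$ along it, and let $g_t=\hat g_t+w_t$. We call this a *smooth tracking problem* if, for small $w$ and states near $x^\circ$:

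- each plan made at time $p$ satisfies $\|(y_t,v_t)-(x^\circ_t,u^\circ_t)\|\le q_3(t-p)\|x_p-x_p^\circ\|$;
- the cost is at least $\mu\sum_t\|x_t-x_t^\circ\|^2$, and $\mathrm{cost}(\mathsf{OPT})\le C_w\|w\|^2$.

Define $N_A$ like $N$, with $A_t$ replacing $L_t$ in (4).

**Theorem 3 (Individual systems).** *Fix a smooth tracking problem, gains $\kappa_1>\kappa\ge0$, a constant threshold, and $\eta\in(0,1)$. For all sufficiently small $\theta>0$:*

*(a) GaReP with gain $\kappa_1$ and the first residual in (5) makes at most $N_A(\kappa)$ calls whenever $\|w\|\le\theta$.*

*(b) There is a distribution on $\{\|w\|\le\theta\}$ under which every causal, possibly randomized trigger with $\mathbb E|S|\le(1-\eta)N_A(\kappa)$ satisfies*
$$\mathbb E\,\mathrm{Regret}\ge\Big(\frac{\mu\eta^3}{32C_3^2}\,\kappa-C_w\Big)\theta^2.$$

When Theorem 1 applies and $E=O(\|w\|^2)$, GaReP has regret $O((1+\kappa_1)\theta^2)$. For fixed $\eta$, large $\kappa$, and $\kappa_1=2\kappa$, this matches (b).

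### 5.2 Analysis and Discussion

**GaReP pays for average sensitivity.** Let $L_t=2$ on one stretch of between $m$ and $T/m$ steps, and $L_t=1$ elsewhere. The factor in (1) is $m4^m$. Since $L_{\rm geo}^m\le2$, Theorem 1 gives gain $4m^2$ with at most $1+T/m+T/M$ calls for small mismatch.

**Tuning AdaReP does not close the gap.** AdaReP uses
$$\epsilon_{t+1}=\epsilon_0\exp\big(-\alpha_\delta\operatorname{avg}(d^-)-\alpha_L\operatorname{avg}(\widehat L)\big),\qquad \widehat L_t=\frac{\|x_{t+1}-x_t\|}{\|u_t\|+\gamma}.$$
The averages run over the last $W$ values, or over all values if fewer are available.

**Proposition 1.** *Let $n\ge2$ be an integer, $k=M=n^2$, and $T$ a multiple of $n^3$. There is a scalar linear problem on which GaReP with $\kappa=1$ and $\epsilon_t=\infty$ makes at most $2T/n^2$ calls and has regret at most $8T/n$. On the same problem, for all $\epsilon_0,\gamma>0$, $\alpha_\delta,\alpha_L\ge0$, and $W\ge1$, AdaReP either makes at least $T/n$ calls or has regret $T$.*

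**The fixed-step bound depends on its assumptions.** At $\beta=1$, our lower bound $m^2E$ exceeds the term $mE$ in (1). The appendix of [1] assumes a perturbation bound for every action of a plan, with a kernel that decays from the planning time. The bound in [3] concerns only the first action. On our hard problems the stronger assumption forces the kernel to have total mass at least $k$. Under the first-action assumption alone, (1) cannot hold with constants independent of $m$.

**The optimality claims have a definite scope.** Our lower bounds concern triggers, which choose only when to replan. They do not cover controllers that add feedback between calls or modify the planner. The schedule in Theorem 2(a) uses the profile and the budgets, and the choice of $\kappa$ in Theorem 2(c) uses the profile. Running GaReP with a given $\kappa$ and the first residual requires neither.

## 6 Conclusion

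Comparing accumulated deviation with accumulated one-step error removes the linear term and the monitor assumptions from the AdaReP guarantee, and it bounds the number of calls. The amplification matrices behind this test also determine the minimax regret of plan reuse for every sensitivity profile and call budget.

## Appendix A. Overview

Section B.1 gives a regret bound for arbitrary schedules, a combinatorial description of $N(\kappa)$, and a family of hard problems. Section B.2 proves the results in the order stated.

The only external theorem used in the proofs is the minimax theorem [12]: if a continuous function on a product of nonempty compact convex sets is convex in the first variable and concave in the second, then its min–max equals its max–min.

## Appendix B. Detailed Theoretical Results

### B.1 Preliminaries

**Lemma 1 (Regret from deviations).** *Assume (A1)–(A3), and put $C=2\ell C_3^4$. There is a vector $b\ge0$, independent of the schedule, with $\|b\|^2\le4C\,\mathrm{cost}(\mathsf{OPT})$ and the following property. Suppose a run has $d_t\le R_0$ for all $t$, and $s_t\le R_0$ whenever $y_t\in\mathcal B_t$. Then $x_t,y_t\in\mathcal B_t$ throughout, and*
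$$\mathrm{Regret}\le\langle b,\omega\rangle+C\|\omega\|^2,\qquad \omega_t=L_t^+(s_t+d_t).$$

*Proof.* Let $Z^j=Z^{j,x_j}$, so that $Z^0$ is the optimum. Set $x'_0=x_0$ and $x'_{j+1}=g_j(x_j,\pi_j(x_j))$. We show by induction that $x_j$ and $x'_j$ lie within $R/2$ of $x_j^*$.

Suppose this holds for $j\le t$. For these $j$, we have $y_j\in\mathcal B_j$ because $d_j\le R/2$. By (A3) and (A1),
$$\|u_j-\pi_j(x_j)\|\le s_j+q_3(0)d_j\le C_3(s_j+d_j),$$
$$\|x_{j+1}-x'_{j+1}\|\le C_3\omega_j\le R/(2C_3).$$
For $j<t$, the principle of optimality identifies the tail of $Z^j$ with the continuation from $x'_{j+1}$. Hence

$$\|Z^{j+1}_\tau-Z^j_\tau\|\le C_3\,q_3(\tau-j-1)\,\omega_j\qquad(\tau>j).\tag{10}$$

Telescoping gives $\|x'_{t+1}-x^*_{t+1}\|\le C_3\sum_{j<t}q_3(t-j)\omega_j$. Since $q_3(0)\ge1$, both $x'_{t+1}$ and $x_{t+1}$ are within $C_3\sum_{j\le t}q_3(t-j)\omega_j\le R/2$ of $x^*_{t+1}$. This completes the induction.

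By (10), the executed pair at time $t\le T$ differs from the optimal pair by at most
$$(Q\omega)_t:=C_3\Big(\omega_t+\sum_{j<t}q_3(t-j-1)\omega_j\Big),\qquad\omega_T:=0.$$
The matrix $Q$ is nonnegative, and $\|Q\|\le2C_3^2$ by Young's convolution inequality.

Let $h_t$ be the norm of the gradient of the time-$t$ cost at the optimum. A nonnegative $\ell$-smooth function satisfies $\|\nabla f\|^2\le2\ell f$, so $\|h\|^2\le2\ell\,\mathrm{cost}(\mathsf{OPT})$. Smoothness gives
$$\mathrm{Regret}\le\langle h,Q\omega\rangle+\tfrac\ell2\|Q\omega\|^2.$$
Take $b=Q^\top h$. ∎

For an integer interval $I=(p,p']$ with $0\le p<p'<T$, let $H^I$ map $(r_p,\dots,r_{p'-1})$ to $(D_{p+1},\dots,D_{p'})$, where $D_p=0$ and $D_{t+1}=L_tD_t+r_t$. Call $I$ *$\kappa$-critical* if $|I|\ge M$ or $\|H^I\|^2>\kappa$.

**Lemma 2 (Critical intervals).** *The largest number of disjoint $\kappa$-critical intervals is $N(\kappa)-1$. Take such a family, and let $I_1,\dots,I_K$ be its members of length less than $M$, in time order. Every schedule $S$ misses at least $N(\kappa)-|S|$ of these $K$ intervals. The same statements hold with matrices $A_t$ in place of $L_t$.*

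*Proof.* If $S$ misses $I=(p,p']$, then $[p,p']$ lies in one block. Thus $|I|<M$, and $H^I$ is a submatrix of $H_S$. A schedule of gain at most $\kappa$ therefore meets every critical interval. Since no interval contains $0$, a disjoint family has at most $N(\kappa)-1$ members.

Conversely, set $p_0=0$. While possible, let $p_{j+1}$ be the first time for which $(p_j,p_{j+1}]$ is critical. The resulting blocks have length at most $M$ and gain at most $\kappa$. The matrix in (4) is block diagonal, so $\{p_j\}$ is a schedule of gain at most $\kappa$. It has at least $N(\kappa)$ elements, which gives $N(\kappa)-1$ disjoint critical intervals.

Finally, $S$ meets at most $|S|-1$ members of the family, and every member it misses has length less than $M$. ∎

Write $G_j=\|H^{I_j}\|^2>\kappa$. Let $\zeta_j$ be a unit vector with $\|H^{I_j}\zeta_j\|^2=G_j$, extended by zero to all times. The vectors $\zeta_j$ have disjoint supports. In the scalar case $H^{I_j}$ is nonnegative, so we take $\zeta_j\ge0$.

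**Lemma 3 (Hard problems).** *Let $r=(r_0,\dots,r_{T-1})$ and $c=(c_1,\dots,c_T)$ be nonnegative, with $\|r\|^2\le E$ and $\|c\|^2\le J$. There is a problem in $\mathcal P(J,E)$, whose model and planner do not depend on $r$, on which every schedule $S$ has $s_t=r_t$ and*
$$\mathrm{Regret}=\sum_{t=1}^T(2c_tx_t+x_t^2),\qquad x_{t+1}\ge r_t,\quad x_t\ge(H_Sr)_t\quad(0\le t<T).$$

*Proof.* Take $x_0=0$ and
$$g_t(x,u)=|L_tx+u+r_t|,\qquad \hat g_t(x,u)=|L_tx+u|,\qquad\mathrm{cost}=\sum_{t=1}^T(x_t+c_t)^2.$$
Then (A1) and (A2) hold. Successor states are nonnegative, so the unique optimal continuation makes them all zero, using $\pi_t(z)=-L_tz-r_t$. Hence $\mathrm{cost}(\mathsf{OPT})=\|c\|^2$. Also (A3) holds with $q_3(0)=\sqrt{1+L^2}\le2L$ and $q_3(i)=0$ for $i\ge1$.

The optimal plan for the model uses $v_p=-L_px_p$, followed by zero states and actions. Thus $u_t=-L_ty_t$ and $s_t=r_t$. Execution gives $x_{t+1}=L_td_t+r_t$, where $d_t=0$ on $S$ and $d_t=x_t$ otherwise. Therefore $d=H_Sr$, and the claims follow. ∎

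### B.2 Proofs of the stated results

#### Proof of Theorem 1

**(a)** After each decision, $d_t\le\epsilon_t\le R_0$, so Lemma 1 applies. If $\kappa$ is finite, test (8) did not fire at the last step of any block of length at least two. Summing over blocks gives $\|d\|^2\le\kappa\|r\|^2\le\kappa E$. The two bounds on $d$ yield
$$\|\omega\|^2\le2L^2E+2\sum_t(L_t^+d_t)^2\le2X.$$
Lemma 1 and Cauchy–Schwarz finish the proof.

**(b)** Consecutive calls $p<p'$ define disjoint intervals $(p,p']$. By Lemma 2, at most $N(\kappa')-1$ of them are $\kappa'$-critical. On any other such interval, $p'-p<M$, and (7) gives
$$\sum_{p<t\le p'}(d_t^-)^2\le\kappa'\sum_{p\le t<p'}r_t^2.$$
The call at $p'$ was therefore caused by the threshold, which implies
$$\epsilon_{\min}^2<\kappa'\sum_{p\le t<p'}s_t^2.$$
There are at most $\kappa'E/\epsilon_{\min}^2$ such intervals. There are none if $\kappa'M\max_ts_t^2\le\epsilon_{\min}^2$. Adding the initial call proves both claims.

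**(c)** Apply Lemma 2 with $\kappa=m^2L_{\rm geo}^{2m}$. At most $T/M$ members of the family have length at least $M$. Each entry of $H^{I_j}$ is at most $\prod_{t\in I_j}L_t^+$, so
$$mL_{\rm geo}^m<\|H^{I_j}\|\le|I_j|\prod_{t\in I_j}L_t^+.$$
If $K\ge1$, take geometric means over $j$ and apply the AM–GM inequality to the lengths. This gives $mL_{\rm geo}^m<(T/K)L_{\rm geo}^{T/K}$. The map $x\mapsto xL_{\rm geo}^x$ is increasing, so $K<T/m$. ∎

#### Proof of Theorem 2

Write $\varphi_S(a,r)=\langle a,H_Sr\rangle+\|H_Sr\|^2$.

**(a)** Change variables to $\alpha_t=a_t^2$ and $\rho_t=r_t^2$, which range over a product of simplices. Since $H_S\ge0$, the function $\varphi_S$ is a nonnegative combination of terms $\sqrt{\alpha_t\rho_j}$ and $\sqrt{\rho_i\rho_j}$. It is therefore continuous and jointly concave in $(\alpha,\rho)$.

The minimax theorem gives a distribution $\nu$ on schedules with at most $B$ calls such that

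$$\max_{a,r}\mathbb E_{S\sim\nu}\,\varphi_S(a,r)=\max_{a,r}\min_{|S|\le B}\varphi_S(a,r).\tag{11}$$

By monotonicity, the right side also bounds the expectation for nonnegative $a,r$ of smaller norm.

On a problem in $\mathcal P(J,E)$, inequality (6) gives $d\le H_S\bar s$ entrywise. Put $a=b/(2\sqrt C)$, so that $\|a\|^2\le J$. Lemma 1 yields
$$\mathrm{Regret}\le2L\sqrt C\big(\sqrt{JE}+\langle a,H_S\bar s\rangle\big)+2CL^2\big(E+\|H_S\bar s\|^2\big).$$
Neither $a$ nor $\bar s$ depends on $S$. Taking expectations and applying (11) gives $O(V_B)$.

**(b)** Let $(a,r)$ attain the maximum in (9). Set $a_T=0$ and $c_t=(a_t+\sqrt{J/E}\,r_{t-1})/2$, so that $\|c\|^2\le J$. On the problem of Lemma 3, every schedule satisfies
$$2\sum_tc_tx_t\ge\langle a,H_Sr\rangle+\sqrt{JE},\qquad\sum_tx_t^2\ge\tfrac12\big(\|H_Sr\|^2+E\big).$$
For $|S|\le B$, the regret is thus at least $V_B/2$.

**(c)** We first show that, whenever $B<N(\kappa)$,

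$$V_B\ge\sqrt{JE}+E+\Big(1-\frac B{N(\kappa)}\Big)\big(\sqrt{\kappa JE}+\kappa E\big).\tag{12}$$

A schedule with at most $B$ calls exists, so $K\ge1$ in Lemma 2. Put $r=\sqrt{E/K}\sum_j\zeta_j$. Let $a=\sqrt{J/(KG_j)}\,H^{I_j}\zeta_j$ on each $I_j$, and $a=0$ elsewhere.

If $S$ misses $I_j$, nonnegativity gives $H_Sr\ge\sqrt{E/K}\,H^{I_j}\zeta_j$ on $I_j$. That interval then contributes at least $(\sqrt{\kappa JE}+\kappa E)/K$ to $\varphi_S$. At least $N(\kappa)-B$ intervals are missed, and $K\le N(\kappa)$. This proves (12).

Now choose $\kappa=\min\{\|H_S\|^2:|S|\le(1+\eta)B\}$. By Theorem 1(b), GaReP makes at most $(1+\eta)B$ calls. Every $\kappa'<\kappa$ has $N(\kappa')>(1+\eta)B$. Letting $\kappa'\uparrow\kappa$ in (12) gives
$$V_B\ge\sqrt{JE}+E+\tfrac\eta2\big(\sqrt{\kappa JE}+\kappa E\big),$$
which also holds trivially if $\kappa=0$. Theorem 1(a) now gives regret $O(V_B/\eta)$.

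**(d)** Since $G_j>\kappa$, we can choose $\theta_1,\dots,\theta_K>0$ successively so that $G_j\theta_j^2>\kappa\sum_{i\le j}\theta_i^2$. Apply Lemma 3 with $c=0$ and $r=\sum_j\theta_j\zeta_j$. If the trigger makes fewer than $N(\kappa)$ calls, it misses some $I_j$.

Replace $r$ by $r'=\sum_{i\le j}\theta_i\zeta_i$. The observations and decisions are unchanged through the end of $I_j$, so the trigger again misses $I_j$. Its regret is then at least $G_j\theta_j^2>\kappa\|r'\|^2$, a contradiction. ∎

#### Proof of Corollary 1

*Upper bounds.* Draw $U$ uniformly modulo $m$, and let
$$S=\{0\}\cup\{1\le t<T:t\equiv U\pmod m\}.$$
Then $|S|=B$. It suffices to bound $\mathbb E\varphi_S$, since this bounds the max–min in (9) and, as in the proof of Theorem 2(a), the expected regret.

For $\beta<1$, we have $\|H_S\|\le1/(1-\beta)$. For $\beta=1$, we have $\|H_S\|\le m$.

For $\beta>1$, entry $(t,t-i)$ of $H_S$, with $1\le i\le t$, equals $\beta^{i-1}$ with probability $(1-i/m)_+$ and is zero otherwise. All row and column sums of $\mathbb EH_S$ are thus at most
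$$\sum_{i=1}^{m-1}\beta^{i-1}(1-i/m)=O(\beta^m/m).$$
Hence $\mathbb E\langle a,H_Sr\rangle=O(\beta^m\sqrt{JE}/m)$. Each row of $H_S$ sums to $O(\beta^m)$, so Cauchy–Schwarz gives
$$(H_Sr)_t^2\le O(\beta^m)\sum_j(H_S)_{tj}r_j^2.$$
Summing over $t$ and taking expectations gives $\mathbb E\|H_Sr\|^2=O(\beta^{2m}E/m)$.

*Lower bounds.* For $\beta<1$, use $V_B\ge\sqrt{JE}+E$. Otherwise take $a_t=\sqrt{J/T}$ and $r_t=\sqrt{E/T}$. A block of length $n$ contributes $\psi(n)/T$ to $\varphi_S$, where
$$\psi(n)=\sum_{i=0}^{n-1}\big(\chi_i\sqrt{JE}+\chi_i^2E\big),\qquad\chi_i=\sum_{j=0}^{i-1}\beta^j.$$
The piecewise linear extension of $\psi$ is convex and nondecreasing. Pad the schedule to $B$ blocks with empty ones. Since $m-1\le T/B\le m$, Jensen's inequality gives
$$\varphi_S\ge\frac BT\,\psi(T/B)\ge\frac{\psi(m-1)}m.$$
For $\beta=1$, substitute $\chi_i=i$. For $\beta>1$, use $\chi_{m-2}\ge\beta^{m-3}$. Theorem 2(b) completes the proof. ∎

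#### Proof of Theorem 3

There are finitely many schedules. By induction on time, all executed and nominal states and actions are within $O(\theta)$ of $(x^\circ,u^\circ)$, uniformly over schedules and $\|w\|\le\theta$. Until a new plan is installed, the vector $e_t=x_t-y_t$ therefore satisfies

$$e_{t+1}=\tilde A_te_t+w_t,\qquad\tilde A_t=\int_0^1\partial_x\hat g_t(y_t+\sigma e_t,u_t)\,d\sigma=A_t+o(1),\tag{13}$$

uniformly as $\theta\to0$. In this proof, $H^I$ and critical intervals are defined using $A_t$.

**(a)** The residual is $r_t=\|w_t\|$. For small $\theta$, the threshold is never exceeded. On every interval that is not $\kappa$-critical, the matrix formed from $\tilde A_t$ has squared norm at most $\kappa_1$. So (8) cannot fire at the end of such an interval if the previous call was at its left endpoint. Every interval between consecutive calls is therefore $\kappa$-critical, and Lemma 2 gives the count.

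**(b)** Write $N=N_A(\kappa)$. If $K=0$ in Lemma 2, every schedule makes at least $N$ calls and there is nothing to prove. Otherwise let
$$w=\frac\theta{\sqrt K}\sum_{j=1}^K\sigma_j\zeta_j,$$
where the $\sigma_j$ are independent and uniform on $[-1,1]$.

For $I_j=(p,p']$, let $Y_j=(A_{t-1}\cdots A_pe_p)_{t\in I_j}$, with $e_p$ taken after the decision at time $p$. By causality, $Y_j$ is independent of $\sigma_j$. Let $\sigma_j^0$ minimize $\|Y_j+\theta K^{-1/2}\sigma H^{I_j}\zeta_j\|$ over $\sigma\in\mathbb R$. Call $j$ *good* if $|\sigma_j-\sigma_j^0|\ge\eta/2$. By independence, $j$ fails to be good with probability at most $\eta/2$.

If $S$ misses $I_j$, then (13) gives
$$(e_t)_{t\in I_j}=Y_j+\theta K^{-1/2}\sigma_jH^{I_j}\zeta_j+o(\theta).$$
If $j$ is also good, Pythagoras' theorem shows that this vector has norm at least $\frac{\eta\theta}2\sqrt{G_j/K}-o(\theta)$. Since $G_j>\kappa$, for small $\theta$ we obtain $\sum_{t\in I_j}d_t^2\ge\eta^2\kappa\theta^2/(4K)$.

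By Lemma 2, the expected number of missed intervals is at least $\eta N\ge\eta K$. The expected number that are both missed and good is thus at least $\eta K/2$. Hence $\mathbb E\|d\|^2\ge\eta^3\kappa\theta^2/8$.

Finally, squaring the assumption on plans and summing over blocks gives $\|y-x^\circ\|\le C_3\|x-x^\circ\|$. Therefore $\|d\|\le2C_3\|x-x^\circ\|$, and
$$\mathrm{Regret}\ge\frac\mu{4C_3^2}\|d\|^2-C_w\theta^2.$$
Taking expectations proves the claim. ∎

#### Proof of Proposition 1

Let $T_1=T/n$, which is a multiple of $M$. Take $x_0=-1$, cost $\sum_{t=1}^Tx_t^2$, and dynamics $x_{t+1}=L_tx_t+u_t+w_t$, where
$$(L_t,w_t)=\begin{cases}(0,(-1)^t),&t<T_1,\\(1,\mathbf 1[M\text{ divides }t]),&t\ge T_1.\end{cases}$$
The model omits $w_t$. The optimal cost is zero, and each plan uses $v_p=-L_px_p$, followed by zero states and actions.

*GaReP.* Use the first residual, $r_t=|w_t|$. Test (8) ensures $\|d\|\le\|w\|$. Since $|x_{t+1}|\le d_t+|w_t|$, the regret is at most
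$$4\|w\|^2\le4(T/n+T/n^2)\le8T/n.$$

The test cannot fire at or before $T_1$, because $d^-_{t+1}=r_t$ for $t<T_1$. If it fires later, the block just ended contains a time $t\ge T_1$ with $w_t=1$: either the block contains $T_1$, or its deviations would all vanish without such a time. There are at most $T/M-1$ such times. Adding the initial call and at most $T/M$ expirations gives at most $2T/n^2$ calls.

*AdaReP.* For $t<T_1$, every schedule has $u_t=0$, $d^-_{t+1}=1$, and $\widehat L_t=2/\gamma$. The threshold at times $1,\dots,T_1$ is therefore
$$\epsilon^*=\epsilon_0e^{-\alpha_\delta-2\alpha_L/\gamma}.$$
If $\epsilon^*<1$, AdaReP replans at all of these $T/n$ times.

Suppose $\epsilon^*\ge1$. Along the run that replans exactly at multiples of $M$, we have $|x_t|=1$, $d_t^-=1$, and $\widehat L_t\le2/\gamma$ throughout. The threshold on this run is always at least $\epsilon^*$, so it is never exceeded. By induction, AdaReP follows this run, and its regret is $T$. ∎
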